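# On the one-third law for the Lyapunov exponents of long-range rotators: An upper bound for the Hamiltonian flow and its sharpness in a weak heat bath

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\alpha$-XY model of $N$ rotators on a $d$-dimensional lattice, in canonical equilibrium at any temperature above the critical one. For the Hamiltonian dynamics with $\alpha<d$ we prove that, with probability tending to one, the largest Lyapunov exponent (LLE) is at most $N^{-\kappa+o(1)}$, where $\kappa=\min\{1/3,(1-\alpha/d)/2\}$. No ergodicity or decay of correlations is assumed. For $\alpha/d<1/3$ we prove that the LLE equals $N^{-1/3+o(1)}$ when the rotators are coupled to a Langevin bath of friction $N^{-\delta}$, $1/3<\delta<1$. In that setting the sum of the $N$ largest exponents is asymptotic to $N^{2/3}$ times an explicit constant that does not depend on $\delta$. No lower bound is proved without the bath.

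## I. Introduction

A system with long-range forces may be chaotic at finite size and lose its chaos in the thermodynamic limit. The standard model of this effect is the $\alpha$-XY ferromagnet [1]. It has $N=L^d$ rotators on the lattice $(\mathbb Z/L\mathbb Z)^d$ and Hamiltonian

$$H=\frac12\sum_jp_j^2+\frac12\sum_{j,k}J_{jk}[1-\cos(\theta_j-\theta_k)],\qquad J_{jk}=\frac{r_{jk}^{-\alpha}}{\widetilde N(\alpha)},\quad J_{jj}=0 .$$

Here $r_{jk}$ is the Euclidean distance on the torus and $\widetilde N(\alpha)=\sum_{k\ne j}r_{jk}^{-\alpha}$. We assume $0\le\sigma:=\alpha/d<1$. The largest coupling is then $\epsilon=1/\widetilde N(\alpha)\asymp N^{\sigma-1}$. The case $\alpha=0$ is the Hamiltonian mean-field model [2]. The disordered phase consists of the inverse temperatures $0<\beta<2$, that is, of the specific energies $\varepsilon>3/4$ [3].

Simulations show that the LLE vanishes in this phase as a power of $N$ [1,4,5]. For $\alpha=0$, Latora, Rapisarda and Ruffo [4] found the power $1/3$ and related it to products of random matrices [6]. Anteneodo and Vallejos [7] replaced the tangent maps by independent random symplectic matrices for general $\alpha$, and obtained at high energy

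$$\lambda_{\max}\propto\varepsilon^{-1/6}\big[\widetilde N(2\alpha)/\widetilde N(\alpha)^2\big]^{1/3}.\tag{1}$$

This is of order $N^{-1/3}$ for $\sigma<1/2$. The geometric method [8] and a cumulant expansion [9] predict the same power. For $\alpha=0$, Manos and Ruffo [10] observed it numerically throughout the Lyapunov spectrum, although their data for the sum of the exponents per particle were closer to $N^{-1/4}$.

As Ref. [7] points out, these theories assume ergodicity and fast decay of correlations. We know of no published derivation of the power $1/3$ from the equations of motion. One difficulty is that the $N$-body flow must be controlled for times close to $N^{1/3}$. For comparison, the derivation of the Lenard–Balescu correction in [11] covers times $N^r$ with $r<1/18$, at high temperature.

Our purpose is to prove the one-third law in the disordered phase in two senses. As an upper bound, it holds for the Hamiltonian flow when $\sigma\le1/3$. As a two-sided law, it holds when $\sigma<1/3$ and a bath of friction $N^{-\delta}$, $1/3<\delta<1$, is added.

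Several ideas come from earlier work. Stationarity is used to terminate a Duhamel expansion, as in [12]. Weak noise is a known route to lower bounds on exponents [13]. The picture of the bulk of the spectrum as that of a test rotator driven by the mean field is due to Ginelli *et al.* [14]; see also [15].

## II. The Lyapunov exponents

Put $z_j=e^{i\theta_j}$ and $h_j=\sum_kJ_{jk}z_k$. The equations of motion are

$$d\theta_j=p_j\,dt,\qquad dp_j=\operatorname{Im}(h_j\bar z_j)\,dt-\gamma p_j\,dt+\sqrt{2\gamma/\beta}\,dW_j ,$$

where the $W_j$ are independent Brownian motions and $0\le\gamma\le1$. The Hamiltonian flow is the case $\gamma=0$. The state $X=(\theta,p)$ starts from the invariant measure $\mu\propto e^{-\beta H}$. Under $\mu$ the momenta are independent of each other and of the angles, with density $f(p)=\sqrt{\beta/2\pi}\,e^{-\beta p^2/2}$.

At fixed noise, the variations $x_j$ of the angles obey

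$$\ddot x_j+\gamma\dot x_j=-\operatorname{Re}(h_j\bar z_j)\,x_j+\sum_kJ_{jk}\operatorname{Re}(z_k\bar z_j)\,x_k .\tag{2}$$

The tangent map $A(t)=\partial X(t)/\partial X(0)$ satisfies $\|A(t)\|\le e^{4t}$. The exponents $\lambda_{\max}=\lambda_1\ge\dots\ge\lambda_{2N}$ are defined by the almost sure limits

$$\lambda_1+\dots+\lambda_k=\lim_{t\to\infty}t^{-1}\ln\|\wedge^kA(t)\| .$$

For $\gamma=0$ they may depend on $X(0)$. For $\gamma>0$ the process is ergodic and they are constants.

**Theorem 1.** *Let $0\le\sigma<1$, $\beta<2$ and $\kappa=\min\{1/3,(1-\sigma)/2\}$. For any $\eta,D>0$, all large $N$, and every $0\le\gamma\le N^{-\kappa}$,*

$$\operatorname{Prob}\big(\lambda_{\max}>N^{-\kappa+\eta}\big)\le N^{-D}.$$

For $\sigma<1/3$, let $\hat J_k$, $k\in\mathbb Z^d$, be the Fourier coefficients of the probability density proportional to $|x|^{-\alpha}$ on $[-\frac12,\frac12]^d$. Define

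$$\chi(p)=\int_0^\infty\frac t2\,e^{-t^2/2\beta-ipt}dt,\qquad S(p)=\pi f(p)\sum_{k}\frac{\hat J_k^2}{|1-\hat J_k\chi(p)|^2},$$

$$\Lambda(p)=c_0\,S(p)^{1/3},\qquad c_0=\frac{6^{1/3}\sqrt\pi}{2\,\Gamma(1/6)}=0.2893\ldots$$

Since $|\chi|\le\beta/2<1$, the function $S$ is positive, bounded and uniformly continuous. It is twice the Lenard–Balescu diffusion coefficient of a test rotator (compare [11]).

**Theorem 2.** *Let $0\le\sigma<1/3$, $\beta<2$ and $\gamma=N^{-\delta}$ with $1/3<\delta<1$. Then*

$$\lim_{N\to\infty}N^{-2/3}\sum_{i=1}^N\lambda_i=\int f(p)\Lambda(p)\,dp .\tag{3}$$

*For each $0<x<1$ one has $\lambda_{\lfloor xN\rfloor}\asymp N^{-1/3}$. Moreover, for some $c>0$ and all large $N$,*

$$cN^{-1/3}\le\lambda_{\max}\le N^{-1/3+o(1)} .$$

Below, $\langle\cdot\rangle$ denotes expectation and $\|\cdot\|_q$ the $L^q$ norm of a random variable. The $\ell^q$ norm of a vector is $|\cdot|_q$, and $\|\cdot\|_{\rm tr}$ is the trace norm. Constants $C,c>0$ do not depend on $N$.

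## III. Tree expansion

The expansion parameter is $\rho T$, where $T$ is the time span and

$$\rho=\Big(\sum_kJ_{jk}^3\Big)^{1/6}=N^{-\kappa+o(1)} .$$

Note that $1/N\le\epsilon\le\rho^2\le1$.

### A. Equilibrium correlations

For $n\in\mathbb Z^N$ let $\hat\mu(n)=\langle e^{in\cdot\theta}\rangle$, and put $\mathcal G=\sum_{\ell\ge1}(\beta J/2)^\ell$. We use the local Ward identities of Aizenman and Simon [16].

**Lemma 1.** *One has $0\le\hat\mu(n)\le C\epsilon^{|n|_1/2}$, with $C$ depending on $\beta$ and $|n|_1$. Also $\langle\cos(\theta_j-\theta_k)\rangle\le\mathcal G_{jk}$ for $j\ne k$.*

*Proof.* Expanding the Gibbs weight shows that $\hat\mu\ge0$. By rotation invariance, $\hat\mu(n)=0$ unless $\sum_jn_j=0$. With $\mathbf 1_j$ the unit vectors, integration by parts gives

$$n_j\hat\mu(n)=\frac\beta2\sum_kJ_{jk}\big[\hat\mu(n-\mathbf 1_j+\mathbf 1_k)-\hat\mu(n+\mathbf 1_j-\mathbf 1_k)\big].$$

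If $n_j>0$, it follows that $\hat\mu(n)\le\frac\beta2\sum_kJ_{jk}\hat\mu(n-\mathbf 1_j+\mathbf 1_k)$. Iterate this inequality until the displaced unit reaches a site where $n$ is negative. The result is

$$\hat\mu(n)\le\sum_{k:\,n_k<0}\mathcal G_{jk}\,\hat\mu(n-\mathbf 1_j+\mathbf 1_k).$$

Since $\mathcal G_{jk}\le C\epsilon$, both claims follow by induction on $|n|_1$. ∎

### B. The trees

Let $g(r)=\int_0^re^{-\gamma u}du$. If the interaction is switched off at time $s$, the angle at time $t\ge s$ is

$$\theta_j^s(t)=\theta_j(s)+g(t-s)p_j(s)+\sqrt{2\gamma/\beta}\int_s^tg(t-u)\,dW_j(u).$$

Write $z_j^s=e^{i\theta_j^s}$. The noise cancels on differentiating in $s$:

$$\partial_s\theta_j^s(t)=g(t-s)\operatorname{Im}(h_j\bar z_j)(s).\tag{4}$$

A *word* $a$ is a finite list of pairs $(m,t)$ with $m=\pm1$. Its *charge* is $\sum m$. For $s$ not larger than any of its times, set

$$e_j^s(a)=\exp\Big(i\sum_{(m,t)\in a}m\,\theta_j^s(t)\Big),\qquad\Xi_s(a)=\sum_{(m,t)\in a}m\,g(t-s).$$

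Averaging $e_j^s(a)$ over $p_j(s)$ produces the factor

$$\exp\big(-\Xi_s(a)^2/2\beta\big).\tag{5}$$

The mean $\bar e(a)=\langle e_j^s(a)\rangle$ is that of a stationary noninteracting rotator, so it does not depend on $s$. It vanishes unless the charge is zero, and its modulus is bounded by (5) for every allowed $s$. Put $u_j^s(a)=e_j^s(a)-\bar e(a)$. By (4),

$$\partial_su_j^s(a)=\sum_{m=\pm1}\sum_k\frac m2J_{jk}\,\Xi_s(a)\,u_k^s\big((m,s)\big)\big[u_j^s(a')+\bar e(a')\big],\tag{6}$$

where $a'$ is $a$ with $(-m,s)$ appended.

We iterate (6) for an observable $Y(t)=\sum_kb_kz_k(t)$. The terms are indexed by rooted trees with the following data.

- Each vertex $v$ has a site $j_v$, a sign $m_v$ and a time $t_v$. The root has sign $+1$ and time $t$. Children have smaller times than their parents.
- The word $a_v$ consists of $(m_v,t_v)$ and the pairs $(-m_{v'},t_{v'})$ for the children $v'$ of $v$.
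- Each vertex is *open* or *closed*. Leaves are open.

The value of a tree at time $s$ is

$$b_{j_{\rm root}}\prod_{v\to v'}\frac{m_{v'}}2J_{j_vj_{v'}}\,\Xi_{t_{v'}}\big(a_v^{\ge t_{v'}}\big)\prod_{v\ \rm closed}\bar e(a_v)\prod_{v\ \rm open}u^s_{j_v}(a_v),$$

where $a^{\ge r}$ is the part of $a$ with times at least $r$.

Let $P_n(t,s)$ be the sum over trees with $n$ open vertices. The non-root vertices are numbered, and their times are integrated over $t>t_1>\dots>t_k>s$. Let $R_n(t,s)$ be the same sum with $t_k$ fixed at $s$ and with the parent of the last vertex required to be open. Thus $R_1=0$. Because of the time ordering, these series and their derivatives converge absolutely for fixed $n$. They are functions of $X(s)$ and of the noise increments after $s$.

Differentiate $P_n$ in $s$. By (6), the integrand acquires a new leaf at time $s$, whose parent is either open or closed. The lower limit of integration contributes minus the trees with $n$ open vertices and $t_k=s$. The terms with a closed parent cancel, leaving $\partial_sP_n=R_{n+1}-R_n$. Hence, for every $M\ge1$,

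$$Y(t)=\sum_{n=1}^MP_n(t,0)+\int_0^tR_{M+1}(t,s)\,ds .\tag{7}$$

Call a closed vertex with exactly one child a *link*. A link $v$ and its child $v'$ must have the same sign. The product of $\bar e(a_v)$ and the weight of $v\to v'$ is then $J_{j_vj_{v'}}K(t_v-t_{v'})$, where

$$K(r)=\tfrac12g(r)\,\mathcal C(r),\qquad\mathcal C(r)=\exp\Big(-\frac1\beta\int_0^{|r|}g\Big),\qquad\int_0^\infty K=\frac\beta2<1 .$$

Strings of links can therefore be summed in the whole disordered phase. In particular, with $K^{*0}$ the unit mass at $0$,

$$P_1(t,0)=\sum_{\ell\ge0}\sum_k(bJ^\ell)_k\int_{[0,t]}z_k^0(t-r)\,K^{*\ell}(dr).\tag{8}$$

### C. Sums over sites

Call a real vector $b$ *admissible* if $|b|_1\le1$ and $|b|_3\le\rho^2$. By interpolation, an admissible vector satisfies

$$|b|_{3/m}\le\rho^{3-m}\quad(m=1,2,3),\qquad|b|_\infty\le\rho^2 .$$

Multiplication by the doubly stochastic matrix $J$ preserves admissibility, so the rows of $J^\ell$ are admissible for $\ell\ge1$. Hölder's inequality and $J_{jj}=0$ then give $(J^\ell)_{jj}\le\rho^3$.

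**Lemma 2.** *Consider a directed multigraph with $E$ edges, an origin, and $V$ other vertices, all reachable from the origin. Suppose that $G$ of these $V$ vertices have in-degree one. Give each edge a kernel $J^\ell$ with $\ell\ge1$. An edge leaving the origin may instead carry a nonnegative admissible vector, evaluated at its head. Fix the site of the origin. Then the product of the kernels, summed over the sites of the other vertices, is at most $\rho^{2E-V-G}$.*

*Proof.* Choose a spanning tree $\mathcal T_1$ directed away from the origin. For each of the $V-G$ vertices of in-degree at least two, select one more incoming edge.

Consider the selected edges that are not loops. They form a graph with in-degrees at most one, so each of its components has at most one cycle. Removing one edge from each cycle leaves a forest, and the removed edges form a second forest. Extend these forests to undirected spanning trees $\mathcal T_2$ and $\mathcal T_3$.

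Let $m_e$ be the number of the three trees that contain $e$, so that $\sum_em_e=3V$. Bound each selected loop by $\rho^3$. At most $E-2V+G$ other edges have $m_e=0$; bound each of them by $\rho^2$.

Split every remaining kernel into $m_e$ equal factors, one for each tree containing $e$, and apply Hölder's inequality with exponents $(3,3,3)$. Each tree can be summed from its leaves. The edge $e$ then contributes its $\ell^{3/m_e}$ norm, which is at most $\rho^{3-m_e}$. The total power of $\rho$ is at least $3E-3V-(E-2V+G)=2E-V-G$. ∎

### D. Moments

A *probe* at site $j$ is a function $\phi(t)=e^{-i\theta_j(0)}\psi(t)$ with $|\psi|\le1$, where $\psi$ depends only on $p_j(0)$, on $W_j$, and on randomness independent of the system.

**Proposition 3.** *Let $b$ be admissible, let $1\le T\le\min(1/\rho,1/\gamma)$, and put $\vartheta=(\rho T)^{3/2}+\epsilon^{1/2}T$. For every $n$, every even $q$, every probe $\phi$, and $0\le s\le t\le T$,*

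$$\Big\|\int_0^T\phi(t)P_n(t,0)\,dt\Big\|_q\le\frac{C\vartheta^n}T,\qquad\|R_n(t,s)\|_q+\|\partial R_n(t,s)\|_q\le CN\vartheta^n .$$

*Here $\partial$ is the derivative in any coordinate of $X(s)$, and $C=C(n,q,\beta)$.*

*Proof.* The $q$th moment in the first estimate is a sum over forests of $q$ trees. Half of them are conjugated, which reverses their signs.

*Removal of links.* Add an origin above the roots. Join each vertex $v$ that is not a link to its nearest ancestor that is not a link, or to the origin if there is none. If this edge $e$ replaces $\ell$ links, its kernel is $J^{\ell+1}$, or $bJ^\ell$ for an edge from the origin. Let $t_e$ be the time of the first of these links, with $t_e=t_v$ if $\ell=0$. The delay $r_e=t_e-t_v$ is integrated against $K^{*\ell}$.

A reduced tree has at most $2n-1$ vertices, and $\sum_\ell(\beta/2)^\ell<\infty$. It therefore suffices to give a uniform bound for fixed reduced shapes, signs, lengths $\ell$ and delays.

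*The expectation.* Partition the open vertices into classes according to their sites, and fix the partition. Merge the vertices at the site of the probe with the origin. Merge each other class into one vertex. We obtain a graph as in Lemma 2. If there are $G_1$ closed vertices and $G_2$ classes of size one away from the origin, then $E=qn+G_1$ and $G=G_1+G_2$.

For a non-origin vertex $\mathsf v$ of this graph, put $\Xi_{\mathsf v}=\sum_{v\in\mathsf v}\Xi_0(a_v)$. Expand each $u$ as $e-\bar e$ and average over momenta and noises, which are independent for different sites. In every term, a class $\mathsf v$ contributes Gaussian factors (5) whose arguments add up to $\Xi_{\mathsf v}$. Their product is at most $e^{-c\Xi_{\mathsf v}^2}$.

If a class of size one has zero charge, the whole expectation vanishes, because $u$ is centered. Otherwise its $\bar e$ is zero and it leaves a nontrivial character of its initial angle. By Lemma 1, the average over the angles is thus at most $C\epsilon^{G_2/2}$.

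Each of the $E-q$ edges not descending directly from the added origin carries a factor $|\Xi|\le CT$. We can do better at a closed vertex $v$. If $r$ is the smallest time in $a_v$, one of its outgoing edges carries $\Xi_r(a_v)$. Using (5) at both $s=r$ and $s=0$ gives

$$|\Xi_r(a_v)\,\bar e(a_v)|\le Ce^{-c\,\Xi_0(a_v)^2}.$$

Apart from the kernels, the expectation is therefore bounded by

$$C\epsilon^{G_2/2}\,T^{E-q-G_1}\prod_{\mathsf v}e^{-c\Xi_{\mathsf v}^2}.$$

*The times.* Take a spanning tree directed away from the origin, and integrate the times of its edges starting from the origin. When we reach an edge $e$ with head $\mathsf v$, the Gaussian factor of its tail has already been removed. The variable $t_e$ then occurs only in $\Xi_{\mathsf v}$, through the term $\pm g(t_e-r_e)$. Since $g'\ge e^{-1}$ on $[0,T]$, this integral is at most $C$. The remaining times give $T^{E-V}$.

*The sites.* Lemma 2 now bounds the total by

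$$CT^{-q}(\rho T)^{2E-V-G_1}(\epsilon^{1/2}/\rho)^{G_2}.$$

The exponent $2E-V-G_1$ equals $2qn$ minus the number of classes away from the origin. A class of size $k\ge2$ thus contributes $(\rho T)^{2k-1}\le\vartheta^k$. A class of size one contributes $\epsilon^{1/2}T\le\vartheta$. A vertex merged with the origin contributes $(\rho T)^2\le\vartheta$. This proves the first estimate.

For $R_n$ we may take $s=0$ by stationarity, and we place the origin at an arbitrary site. Some times $t_e$ are now fixed. If such an edge belongs to the spanning tree, bound the Gaussian factor of its head by one. If it does not, a factor $T$ is replaced by one. The same bound follows.

Finally, $\partial$ replaces one factor $u$ in each tree by $e$ times a coefficient of size at most $CT$. The only further loss is the factor $\epsilon^{1/2}$ when that vertex forms a class of size one. Since $\epsilon\ge1/N$, the second estimate follows. ∎

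If $\vartheta\le N^{-c}$, we may take $M$ large in (7). This gives

$$\Big\|\int_0^T\phi\,Y\,dt\Big\|_q\le\frac{C\vartheta}T,\qquad\Big\|\int_0^T\phi\,[Y-P_1(\cdot,0)]\,dt\Big\|_q\le\frac{C\vartheta^2}T .\tag{9}$$

### E. Proof of Theorem 1

We may assume $\eta<\kappa$. Take $T=N^{\kappa-\eta/2}$, so that $\vartheta\le N^{-\eta/3}$ for large $N$. Put

$$A^*=\sup_{t\le T}\|A(t)\|,\qquad I=\sum_j\int_0^T|\nabla_{X(0)}\theta_j(t)|\,dt .$$

Integrating (2) gives $A^*\le CT(1+I)$.

Apply (7) with $b=\rho^2\mathbf 1_j$, and differentiate in $X(0)$ at fixed noise. We have $|\nabla z_j|=|\nabla\theta_j|$. Once the links are summed, each $\nabla P_n$ is deterministically bounded by a power of $N$. The remainder depends on $X(0)$ only through $X(s)$. Hence

$$I\le N^{C_M}+A^*Z,\qquad Z=\rho^{-2}\sum_j\int_0^T\!\!\int_0^t\big|\nabla_{X(s)}R^{(j)}_{M+1}(t,s)\big|\,ds\,dt .$$

Proposition 3 gives $\langle Z\rangle\le CN^6\vartheta^{M+1}$. For $M$ large, we therefore have $CTZ\le1/2$ outside an event of probability $N^{-D-1}$. Outside that event, $A^*\le N^{C'}$.

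Divide time into intervals of length $T$, and let $F$ be the asymptotic frequency of those on which the last bound fails. By stationarity and Birkhoff's theorem, $F$ exists and $\langle F\rangle\le N^{-D-1}$. Submultiplicativity gives

$$\lambda_{\max}\le\frac{C'\ln N}T+4F .$$

Since $F\le1/N$ with probability at least $1-N^{-D}$, the theorem follows. ∎

## IV. Random matrix limit

Assume from now on the hypotheses of Theorem 2, and put $\omega=N^{-1/3}$. Then $\rho\asymp\omega$ and $\epsilon\le\omega^2N^{-c}$. We will show that, over any fixed multiple of the time $1/\omega$, the tangent map expands volumes like a direct sum of independent random $2\times2$ matrices.

### A. The coupling matrix

We need four facts.

**(a)** For $n\ge2$, one has $|\operatorname{tr}J^n|\le\operatorname{tr}J^2\le C$ and $\operatorname{tr}J^n\to\sum_k\hat J_k^n$. This holds because the rescaled kernel $NJ_{jk}$ converges in $L^2$ on the unit torus.

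**(b)** The difference of the rows $j$ and $j'$ of $J$ is $C(r_{jj'}/L)^c$ times an admissible vector.

To see this, put $x=r_{jj'}/L$. The sites with $r_{jk}\le2x^{1/2}L$ contribute at most $CN^{-2}x^{(d-3\alpha)/2}$ to the cube of the $\ell^3$ norm. At the other sites, $|J_{jk}-J_{j'k}|\le Cx^{1/2}J_{jk}$. For the $\ell^1$ norm use $|\cdot|_1\le N^{2/3}|\cdot|_3$.

**(c)** $\|J\|_{\rm tr}\le CN^\sigma$.

This is immediate for $\alpha=0$. Otherwise write $r^{-\alpha}=\Gamma(\alpha/2)^{-1}\int_0^\infty e^{-ur^2}u^{\alpha/2-1}du$. For $u>1$, the off-diagonal part of the matrix $(e^{-ur_{jk}^2})$ has operator norm at most $Ce^{-u}$.

For $u\le1$, this matrix is the $d$th tensor power of the circulant generated by $\varphi(x)=e^{-ux^2}$, $|x|\le L/2$. Put $m=\max(1,L\sqrt u)$. Parseval's identity for $\varphi$ and its differences gives $\sum_{|k|\le L/2}(m^2+k^2)|\hat\varphi_k|^2\le Cm$, with the Fourier coefficients normalized by $1/L$. By Cauchy–Schwarz, $\sum|\hat\varphi_k|\le C$. The matrix thus has trace norm at most $CN$, with or without its diagonal. Integrating in $u$ gives $\|J\|_{\rm tr}\le CN\epsilon$.

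**(d)** Let $\mu_0$ be the equilibrium measure without interaction. Convergence in probability under $\mu_0$ implies the same under $\mu$.

Indeed, let $Z(\beta)$ be the $\mu_0$-average of $\exp[\frac\beta2\sum J_{jk}\cos(\theta_j-\theta_k)]$. By Lemma 1 and (a), $0\le\partial_\beta\ln Z\le\frac12\operatorname{tr}(J\mathcal G)\le C$, locally uniformly in $0\le\beta<2$. So $d\mu/d\mu_0$ is bounded in $L^r(\mu_0)$ for $1<r<2/\beta$.

### B. One time step

Fix $\tau>0$ and a small $\eta>0$. Divide $[0,\tau/\omega]$ into steps of length

$$T=\nu/\omega,\qquad\nu=\tau/\lceil N^\eta\rceil .$$

In the error terms $N^{-c}$ below, $c$ depends only on $\alpha,d,\delta$. We choose $\eta$ so small that all these terms are $o(\nu)$, that $\vartheta\le C\nu^{3/2}$, and that $\eta<(1-\delta)/6$. In particular, $\gamma T\to0$ and $\gamma T^3\to\infty$.

For two functions on $[0,T]$, define

$$\zeta(h,z)=-\omega^{-1}\operatorname{Re}\int_0^Th\bar z\,dt .$$

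Then $\zeta(h_j,z_j)$ is the rescaled kick given during the first step by the diagonal term of (2). Let $z_j'$ be a copy of $z_j^0$ with the same initial data and an independent noise. Let $\langle\cdot\rangle'$ be the average over that noise.

**Lemma 4.** *There is a function $\tilde h=(\tilde h_j)$ of the trajectory on $[0,T]$, taking at most $\exp(N^{3/4})$ values, such that uniformly in $j$:*

1. $\|\zeta(\tilde h_j,z_j^0)\|_8+\|\zeta(\tilde h_j,z_j')\|_8\le C\nu^{1/2}$;
2. $\|\zeta(h_j,z_j)-\zeta(\tilde h_j,z_j^0)\|_4=o(\nu)$;
3. $\|\langle\zeta(\tilde h_j,z_j')\rangle'\|_4=o(\nu)$;
4. $\|\langle\zeta(\tilde h_j,z_j')^2\rangle'-\nu S(p_j(0))\|_1=o(\nu)$.

*Proof.* Choose $O(N^{1/10})$ sites so that each $j$ lies within distance $LN^{-1/(10d)}$ of a chosen site $j'$. Let $\tilde h_j$ be the step function obtained by sampling $h_{j'}$ at intervals $N^{-1/4}$ and rounding to precision $1/N$. The logarithm of the number of values of $\tilde h$ is at most $CN^{1/10+1/3+1/4}\ln N\le N^{3/4}$.

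Given the angles, $\dot h_j=i\sum_kJ_{jk}p_kz_k$ is Gaussian, so $\|\dot h_j\|_q\le CN^{-1/2}$. Sampling and rounding thus change $\zeta$ by $O(\omega^{-1}TN^{-3/4})=O(N^{-1/12})$. The change from $j$ to $j'$ is controlled by (b) and (9), since the conjugates of $z_j^0$ and $z_j'$ are probes. For every $q$ we get

$$\|\zeta(h_j-\tilde h_j,z)\|_q\le CN^{-c},\qquad z\in\{z_j^0,z_j'\}.$$

It therefore suffices to prove the four claims with $h_j$ in place of $\tilde h_j$. Claim 1 is then (9).

*Claim 2.* Let $U(t)=\omega^{-1}\int_0^th_j\overline{z_j^0}$ and $V(t)=\omega^{-1}\int_0^th_j\bar z_j$. Denote their maximal moduli on $[0,T]$ by $U^*$ and $V^*$. Applying (9) with high moments on a time grid of spacing $N^{-2}$ gives $\|U^*\|_q\le CN^{\eta/4}\nu^{1/2}$ for all $q$.

The phase $\varphi=\theta_j-\theta_j^0$ satisfies $\dot\varphi(t)=\omega\int_0^te^{-\gamma(t-s)}\,d\operatorname{Im}V(s)$, so $|\dot\varphi|\le2\omega V^*$. Integrating $V-U=\int(e^{-i\varphi}-1)\,dU$ by parts yields

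$$|V-U|\le4\nu\,U^*V^* .$$

If $\nu U^*\le1/8$, then $V^*\le2U^*$ and $|V-U|\le8\nu U^{*2}$. The opposite event has probability smaller than any power of $N$, and $U^*,V^*\le N$ always. Thus $\|V(T)-U(T)\|_4\le CN^{\eta/2}\nu^2=o(\nu)$. We also record that

$$\|V^*\|_4\to0 .\tag{10}$$

*Claim 3.* Put $T_1=N^{(1+\delta)/6}\le T$. For $t\ge T_1$ we have $|\langle z_j'(t)\rangle'|\le e^{-c\gamma T_1^3}$, which is smaller than any power of $N$. Jensen's inequality and (9) on $[0,T_1]$ bound the contribution of $t\le T_1$ by $C[(\omega T_1)^{1/2}+\epsilon^{1/2}/\omega]\le N^{-c}$.

*Claim 4.* By (9) we may replace $h_j$ by the linear term $P_1$ of (8), with $b$ the $j$th row of $J$. After division by $\nu$, the variable under study is bounded in $L^2$. By (d), it is enough to prove its convergence in probability under $\mu_0$.

Each site $k$ in (8) contributes at most $C\epsilon T/\omega=o(\nu)$ to $\zeta$. We may therefore replace $z_j^0$ in $P_1$ by an independent stationary copy. Now $P_1$ is a sum of independent, rotation invariant terms, and it is independent of $z_j'$. Its covariance is given by

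$$N\big\langle P_1(t)\overline{P_1(t')}\big\rangle=\sum_{\ell,\ell'}\operatorname{tr}J^{\ell+\ell'+2}\int_{[0,t]}\int_{[0,t']}\mathcal C(t-t'-r+r')\,K^{*\ell'}(dr')\,K^{*\ell}(dr).$$

Let $z_j''$ be a second copy like $z_j'$, with its own noise. Write $\zeta'=\zeta(P_1,z_j')$, $\zeta''=\zeta(P_1,z_j'')$ and $p=p_j(0)$. Conditionally on the two copies,

$$\operatorname{Cov}(\zeta',\zeta'')=\frac\nu{2T}\operatorname{Re}\int_0^T\!\!\int_0^TN\big\langle P_1(t)\overline{P_1(t')}\big\rangle\,\overline{z_j'(t)}\,z_j''(t')\,dt\,dt' .$$

The functions $\mathcal C$ and $K$ decay exponentially, uniformly in $N$. They converge to $e^{-r^2/2\beta}$ and $\frac r2e^{-r^2/2\beta}$, whose Fourier transforms are $2\pi f$ and $\chi$. Since $\gamma T\to0$, for bounded $t-t'$ we have $z_j''(t')=z_j''(t)e^{-ip(t-t')}+o(1)$ in probability. By (a), the series is dominated by $C\sum(\beta/2)^{\ell+\ell'}$. Dominated convergence gives

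$$\nu^{-1}\operatorname{Cov}(\zeta',\zeta'')=S(p)\operatorname{Re}\frac1T\int_0^T\overline{z_j'}\,z_j''\,dt+o(1),$$

where the error is bounded and tends to zero in probability. In the same way, both conditional variances are $\nu[S(p)+o(1)]$.

The time average in the last display has mean square at most $T^{-2}\iint e^{-c\gamma|t-t'|^3}\to0$. So the covariance is $o(\nu)$. The fourth cumulants are $o(\nu^2)$, because each site contributes $o(\nu)$. The conditional mean of $\zeta'^2\zeta''^2$ is therefore $\nu^2[S(p)^2+o(1)]$. Consequently,

$$\big\langle[\langle\zeta'^2\rangle'-\nu S(p)]^2\big\rangle=\langle\zeta'^2\zeta''^2\rangle-2\nu\langle S(p)\zeta'^2\rangle+\nu^2\langle S(p)^2\rangle=o(\nu^2).\qquad∎$$

### C. Independence of the kicks

In the rescaled time $u=\omega t$, define

$$\Omega_j(u)=-\omega^{-1}\int_0^{u/\omega}\operatorname{Re}(h_j\bar z_j)\,dt .$$

**Lemma 5.** *On an enlarged probability space there are standard Brownian motions $B_j$, independent of each other and of $X(0)$, such that $w_j(u)=B_j\big(uS(p_j(0))\big)$ satisfies*

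$$\frac1N\sum_j\big\langle|\Omega_j(u)-w_j(u)|^3\big\rangle\to0$$

*for each $u\in[0,\tau]$. The left side is bounded uniformly in $u$ and $N$.*

*Proof.* In this proof, norms and probabilities include an average over $j$. We use three classical results.

- A law of relative entropy $\mathcal H$ with respect to a product of $N$ laws can be coupled to that product so that the expected fraction of unequal coordinates is at most $\sqrt{\mathcal H/2N}$ (Marton [17]).
- A centered variable $\xi$ can be realized as a Brownian motion at a stopping time $s$, with $\langle s\rangle=\langle\xi^2\rangle$ and $\langle s^2\rangle\le C\langle\xi^4\rangle$ (Skorokhod [18]).
- Pairwise orthogonal continuous martingales that start at zero and have divergent quadratic variations are time changes of independent Brownian motions (Knight [19]).

Consider the first step, and condition on $X(0)$ and $\tilde h$. With $\tilde h$ frozen, $\zeta(\tilde h_j,z_j^0)$ is a function of $W_j$ alone. Conditioning on $\tilde h$ changes the law of the noises by a relative entropy $-\ln\operatorname{Prob}(\tilde h\,|\,X(0))$, whose mean is at most $N^{3/4}$.

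Marton's inequality thus provides conditionally independent variables $\zeta_j^*$, with the conditional laws of $\zeta(\tilde h_j,z_j')$, which differ from $\zeta(\tilde h_j,z_j^0)$ with probability at most $N^{-1/8}$. Claims 1 and 2 of Lemma 4 give

$$\|\zeta(h_j,z_j)-\zeta_j^*\|_4\le CN^{-1/64}+o(\nu)=o(\nu).$$

Subtract the conditional means of the $\zeta_j^*$, and embed the resulting variables in independent Brownian motions.

Repeat this in every step, in the following order. First sample $\tilde h$ given the past. Then run $N$ new Brownian motions to their stopping times. Finally sample the true noise of the step from its conditional law under the coupling. This preserves the law of the dynamics.

For each $j$, concatenate the stopped paths and continue with a new Brownian motion after the last step. Call the result $B_j$. If each path is held constant until all the others in its step have stopped, these are orthogonal martingales. By Knight's theorem, applied conditionally on $X(0)$, the $B_j$ have the stated independence.

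Let $s_{j,i}$ be the sum of the first $i\le\tau/\nu$ stopping times at site $j$. By stationarity, Lemma 4 applies to every step. Using claim 3, we get $\Omega_j(i\nu)=B_j(s_{j,i})+o(1)$ in $L^4$.

The sum $s_{j,i}$ differs from the sum of the conditional variances by $O(\nu^{1/2})$ in $L^2$. Also $\|h_j\|_2\le C\epsilon^{1/2}$ by Lemma 1. Over the time $\tau/\omega$, the momentum $p_j$ therefore changes by $O(\epsilon^{1/2}/\omega+\sqrt{\gamma/\omega})=o(1)$. Claims 3 and 4 now give $s_{j,i}-i\nu S(p_j(0))\to0$ in $L^1$.

By (10) and the continuity of Brownian paths, $\Omega_j(u)-w_j(u)\to0$ in probability. Since $\langle s_{j,i}^2\rangle\le C$, this difference is bounded in $L^4$. The lemma follows. ∎

### D. Growth of volumes

Use the coordinates $(x_j,y_j)$ with $y_j=\dot x_j/\omega$, and let $\mathcal A$ be the tangent map over the time $\tau/\omega$. Let $\mathcal A_j$ be the propagator over $[0,\tau]$ of

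$$dx=y\,du,\qquad dy=x\,dw_j .\tag{11}$$

Given $X(0)$, the $\mathcal A_j$ are independent matrices of determinant one. Put $\mathcal A^0=\bigoplus_j\mathcal A_j$. For a subspace $\Pi$, let $\operatorname{vol}(\mathcal A|\Pi)$ be the factor by which $\mathcal A$ multiplies volumes in $\Pi$.

**Lemma 6.** *The variable $\Delta=\sup_\Pi|\ln\operatorname{vol}(\mathcal A|\Pi)-\ln\operatorname{vol}(\mathcal A^0|\Pi)|$ satisfies $\langle\Delta\rangle=o(N)$.*

*Proof.* Replace $y_j$ by $y_j-\Omega_jx_j$ in (2), and by $y_j-w_jx_j$ in (11). Equation (11) becomes an ordinary differential equation with generator $\mathcal M(w_j)$, where

$$\mathcal M(w)=\begin{pmatrix}w&1\\-w^2&-w\end{pmatrix}.$$

The generator of (2) becomes $\bigoplus_j\mathcal M(w_j)+\mathcal E$. The error $\mathcal E$ has three parts:

- the blocks $\mathcal M(\Omega_j)-\mathcal M(w_j)$;
- friction blocks of norm at most $(\gamma/\omega)(1+|\Omega_j|)$;
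- the matrix $\omega^{-2}J_{jk}\operatorname{Re}(z_k\bar z_j)$, acting from the $x$ to the $y$ coordinates.

Let $Q_j(u)$ be the propagator of $\mathcal M(w_j)$ from $u$ to $\tau$, followed by the shear that restores $y_j$. Put $Q=\bigoplus Q_j$. Rescaling the second coordinate by $1+\sup|w_j|$ shows that

$$\|Q_j\|=\|Q_j^{-1}\|\le Ce^{C\sup|w_j|}.$$

All moments of these norms are thus bounded. By variation of constants, $\mathcal A(\mathcal A^0)^{-1}$ is the propagator of $Q\mathcal EQ^{-1}$, followed by the shears of sizes $\Omega_j(\tau)-w_j(\tau)$. A linear flow changes the logarithm of any volume at a rate bounded by the trace norm of its generator. Hence

$$\Delta\le\sum_j|\Omega_j(\tau)-w_j(\tau)|+\int_0^\tau\|Q\mathcal EQ^{-1}\|_{\rm tr}\,du .$$

We have $\|\mathcal M(\Omega)-\mathcal M(w)\|\le C|\Omega-w|(1+|w|+|\Omega-w|)$. By Lemma 5, Hölder's inequality and $\gamma/\omega\to0$, the shears and the first two parts of $\mathcal E$ contribute $o(N)$ in expectation.

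For the third part, expand $J$ in its Fourier eigenvectors, whose entries have modulus $N^{-1/2}$. Each resulting rank-one matrix has trace norm at most $N^{-1}\sum_j\|Q_j\|^2$ after conjugation by $Q$. By (c), the expected contribution is at most $C\omega^{-2}\|J\|_{\rm tr}\le CN^{2/3+\sigma}=o(N)$. ∎

The tangent map is conformally symplectic, so it carries Lagrangian subspaces to Lagrangian subspaces. Let $\ell_\tau(p)$ be the infimum of $\langle\ln|\mathcal A_j\xi|\rangle$ over unit vectors $\xi\in\mathbb R^2$, given $p_j(0)=p$.

**Lemma 7.** *Conditionally on $X(0)$, every fixed Lagrangian subspace $\Pi$ satisfies*

$$\langle\ln\operatorname{vol}(\mathcal A^0|\Pi)\rangle\ge\sum_j\big[\ell_\tau(p_j(0))-2\ln2\big].$$

*Proof.* Write an orthonormal basis of $\Pi$ as the columns of $\binom{\mathsf X}{\mathsf Y}$. Since $\Pi$ is Lagrangian, $\mathsf X+i\mathsf Y$ is unitary. For $v_j\in\mathbb C^2$, let $\mathcal D(v_1,\dots,v_N)$ be the determinant whose $j$th row is $v_j^1\mathsf X_j+v_j^2\mathsf Y_j$. It is linear in each $v_j$.

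Let $e_j\in\mathbb R^2$ be independent, uniformly distributed unit vectors. Orthogonal projections do not increase volumes, so

$$\operatorname{vol}(\mathcal A^0|\Pi)\ge|\mathcal D(\mathcal A_1^te_1,\dots,\mathcal A_N^te_N)| .$$

For $\xi\in\mathbb C^2$, one of its real and imaginary parts has length at least $\frac12|\xi\cdot(1,i)|$. The mean of $\ln|\cos|$ is $-\ln2$. It follows that

$$\langle\ln|\xi\cdot\mathcal A_j^te_j|\rangle\ge\ln|\xi\cdot(1,i)|+\ell_\tau(p_j(0))-2\ln2 .$$

By independence, we may use this inequality to replace the arguments of $\mathcal D$ by $(1,i)$, one at a time. We end with $|\det(\mathsf X+i\mathsf Y)|=1$. ∎

### E. Proof of Theorem 2

Equation (11) is the Schrödinger equation at zero energy in a white noise potential of intensity $S(p)$. Its Lyapunov exponent is $c_0S(p)^{1/3}=\Lambda(p)$ [20]. Its propagators are irreducible. By the theory of products of independent matrices [21], as $\tau\to\infty$,

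$$\tau^{-1}\ln\|\mathcal A_j\|\to\Lambda(p)\ \text{ in }L^1,\qquad\tau^{-1}\ell_\tau(p)\to\Lambda(p).$$

Since $S$ is bounded, $|\ell_\tau|\le\langle\ln\|\mathcal A_j\|\rangle\le C\tau$ for $\tau\ge1$, uniformly in $p$. These limits may therefore be integrated against $f$.

Write $\Sigma_k=\lambda_1+\dots+\lambda_k$. Transport a Lagrangian subspace through successive intervals of length $\tau/\omega$. At the start of each interval the state has law $\mu$, and the subspace is independent of the subsequent noise. Lemmas 6 and 7 thus apply to each interval. Adding their estimates and letting the number of intervals tend to infinity gives

$$\frac\tau\omega\,\Sigma_N\ge N\int f(p)\,[\ell_\tau(p)-2\ln2]\,dp-o(N).$$

In the other direction, the singular values of $\mathcal A^0$ are $\|\mathcal A_j\|^{\pm1}$. For any $a\ge0$, subadditivity and Lemma 6 give

$$\frac\tau\omega\,\Sigma_k\le k\tau a+\sum_j\big\langle(\ln\|\mathcal A_j\|-\tau a)_+\big\rangle+o(N).$$

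Let $N\to\infty$ and then $\tau\to\infty$. For $0<x\le1$ we obtain

$$\liminf\frac{\Sigma_N}{N\omega}\ge\int f\Lambda,\qquad\limsup\frac{\Sigma_{\lfloor xN\rfloor}}{N\omega}\le xa+\int f\,(\Lambda-a)_+ .$$

Taking $x=1$ and $a=0$ proves (3).

For $x<1$ and $k=\lfloor xN\rfloor$, we have $(\Sigma_N-\Sigma_k)/(N-k)\le\lambda_k\le\Sigma_k/k$. The upper estimate gives $\lambda_k\le C\omega$. For the lower one, note that

$$\liminf\frac{\Sigma_N-\Sigma_k}{N\omega}\ge\int f\min(\Lambda,a)-xa .$$

This is positive for small $a>0$, because $\Lambda>0$ everywhere. Hence $\lambda_k\asymp\omega$. Combining this with Theorem 1, and recalling that $\lambda_{\max}$ is constant for $\gamma>0$, we arrive at

$$cN^{-1/3}\le\lambda_{\max}\le N^{-1/3+o(1)} .\qquad∎$$

## V. Concluding remarks

Formula (3) contains the dependence on size, range and energy predicted in [7]. As $\beta\to0$ the screening term $\chi$ vanishes. Also $\sum_k\hat J_k^2$ is the limit of $N\widetilde N(2\alpha)/\widetilde N(\alpha)^2$. Under the hypotheses of Theorem 2, taking $N\to\infty$ and then $\beta\to0$, the mean exponent is

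$$\frac1N\sum_{i=1}^N\lambda_i\simeq\frac{\sqrt3}2\,c_0\Big(\frac{\pi\beta}2\Big)^{1/6}\left[\frac{\widetilde N(2\alpha)}{\widetilde N(\alpha)^2}\right]^{1/3}.$$

Since $\beta\simeq1/(2\varepsilon)$, this has the form (1), with no adjustable correlation time. For the LLE itself we have determined the power of $N$ but not the prefactor.

The bath is weak: over a Lyapunov time it changes the momenta by $o(1)$, and $\delta$ may be arbitrarily close to one. It is nevertheless essential to our lower bound, where it decorrelates the phases before the time $N^{1/3}$. We have not proved that the Hamiltonian flow has a positive exponent, and the constant in (3) need not persist at $\gamma=0$.

For $\sigma>1/3$, the bound of Theorem 1 is larger than the prediction (1). Its order $\epsilon^{1/2}$ is the instability rate of the pendulum formed by two neighboring rotators with nearly equal momenta. Such pairs stay correlated for long times, which the independent matrix model does not allow. This suggests that the plateau $\kappa=1/3$ ends at $\alpha/d=1/3$ rather than at $1/2$, but we do not prove this here.
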